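# The Exact Loss of a Planar Time Optimal Return under Symmetric Force Constraints in Three Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under a force of bounded Euclidean magnitude, the fastest return of a particle to its starting point lies in the plane of the initial and final velocities. We determine how far this reduction to a plane extends to other convex constraints on the force. For a constraint symmetric about the origin in three dimensions, the best planar return takes at most Λ = 1.179652… times the optimal time, where 4Λ³ − 4Λ² = 1. The cube attains this factor. We also find the sharp dimension-free factor for every prescribed degree of asymmetry, and show that in dimension at least three only ellipsoids centered at the origin have no loss.**

## I. Introduction

Koshelev [1] studied the fastest return of a particle to its initial position with a prescribed velocity. His solution rests on the fact that, in any dimension, the optimal motion stays in the plane of the two boundary velocities. The force in [1] ranges over a Euclidean ball, as it does in the work on general boundary conditions [2–4]. Other constraints are common. Independent actuators give a box [5], and a uniform field displaces the ball. We ask how much time is then lost by staying in the plane.

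We know of no earlier treatment of this question, but two upper bounds for symmetric constraints follow from the theory of projections. Every plane through the origin in a three-dimensional normed space is the range of a projection of norm at most 4/3 [6], so projecting the optimal trajectory loses at most that factor. A better bound comes from the minimal projection of $L^1[-1,1]$ onto the affine functions. Franchetti and Cheney [7] found its norm, 1.2204… (see also [8]). For symmetric constraints, the dimension-free factor of Section V is their constant in the language of control.

Our main result is the exact factor in three dimensions, which is smaller than both. The proof builds a continuous family of rules for averaging the optimal control and shows that one of them produces a planar motion. We further show that the worst symmetric loss in dimension $n$ approaches the Franchetti–Cheney constant at the exact rate $n^{-2}$, extend that constant to asymmetric constraints, and identify the constraints with no loss. We use the classical method of moments [9] and, for the last result, Kakutani's characterization of Euclidean space [10].

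## II. Formulation of the problem

Let $U\subset\mathbb R^n$ be a compact convex set with the origin in its interior. For velocities $v_0,v_f$ that are not both zero, consider
$$
\dot x=v,\quad \dot v=u\in U,\qquad x(0)=x(t_f)=0,\quad v(0)=v_0,\quad v(t_f)=v_f. \tag{1}
$$
Denote the least positive duration $t_f$ by $T_U$. A *plane* means a two-dimensional linear subspace. If a plane $P$ contains $v_0$ and $v_f$, the fastest return within $P$ takes the time $T_{U\cap P}$. The *loss* of $U$ is
$$
L(U)=\sup_{P}\ \sup_{v_0,v_f\in P}\ \frac{T_{U\cap P}}{T_U}.
$$

Put $\tau=2t/t_f-1$ and $w=t_fu$, and write $\langle\phi\rangle=\frac12\int_{-1}^1\phi$. The boundary conditions become
$$
\langle w\rangle=A:=v_f-v_0,\qquad \langle\tau w\rangle=B:=v_f+v_0. \tag{2}
$$
Thus $T_U$ is the least $T$ for which (2) has a solution with values in $TU$. In other words, it is the gauge of the set $R_U$ of moments $(\langle u\rangle,\langle\tau u\rangle)$ of measurable controls with values in $U$. In particular, we may scale the velocities so that $T_U=1$.

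The set $R_U$ is convex and compact, with the origin in its interior. Its support function is $\langle h_U(p+\tau q)\rangle$, where $h_U(y)=\max_{u\in U}y\cdot u$. Hence
$$
\frac1{T_U}=\min\{\langle h_U(p+\tau q)\rangle:\ p\cdot A+q\cdot B=1\}. \tag{3}
$$

Let $r=0.847707\ldots$ be the real root of $r^3+4r=4$, and let $\Lambda=1/r=1.179652\ldots$

**Theorem 1.** *If $U\subset\mathbb R^3$ and $U=-U$, then $L(U)\le\Lambda$. A planar return of duration $\Lambda T_U$ can always be made with at most four arcs of constant force. For the cube, $L([-1,1]^3)=\Lambda$. Symmetry cannot be dropped, since $L([-\kappa,1]^3)>\frac13(1+\kappa)^{1/3}$ for $\kappa\ge1$.*

For $\kappa\ge1$ and real $a,b$, define
$$
H(a,b)=\frac{D+\sqrt{D^2+4\kappa a^2}}{2\kappa},\qquad D=(\kappa+1)|b|+(\kappa-1)a,
$$
$$
\frac1{F(\kappa)}=\min_{p+q=1}\int_0^1H(p,q\tau)\,d\tau. \tag{4}
$$

**Theorem 2.** *Let $n\ge3$ and $\kappa\ge1$.*

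*(a) If $-U\subset\kappa U$, then $L(U)\le F(\kappa)$.*

*(b) $L([-\kappa,1]^n)\ge F(\kappa)-C_\kappa n^{-2}$, where $C_\kappa$ depends only on $\kappa$.*

*(c) $F(\kappa)\sim\sqrt{\kappa/\ln\kappa}$ as $\kappa\to\infty$.*

*(d) If $U=-U$, then $L(U)\le F(1)-cn^{-2}$ for an absolute constant $c>0$.*

**Theorem 3.** *Let $n\ge3$. Then $L(U)=1$ if and only if $U$ is an ellipsoid centered at the origin. For any other $U$, the ratio of the planar time to the optimal time becomes unbounded if the final position may be an arbitrary point of $P$.*

## III. Solution of the problem in three dimensions

We prove the upper bound in Theorem 1. Let $T_U=1$, and let $u(s)$, $-1\le s\le1$, be an optimal control. Its component $C(s)$ normal to $P$ satisfies $\langle C\rangle=\langle sC\rangle=0$, because $A,B\in P$.

**Averaging rules.** Cut $[-1,1]$ into at most four intervals. Let $\chi_1,\chi_2,\chi_3$ be constant on each interval, with values in $\{0,\pm1\}$, and with at most one of them nonzero on each interval. Suppose that functions $\mu_1,\mu_2,\mu_3$ satisfy
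$$
\sum_j\langle\chi_j\rangle\mu_j(s)=1,\qquad \sum_j\langle\tau\chi_j\rangle\mu_j(s)=s, \tag{5}
$$
$$
\langle|\mu_j|\rangle\le\Lambda,\qquad j=1,2,3. \tag{6}
$$
Then the piecewise constant function
$$
w(\tau)=\sum_j\chi_j(\tau)\,\langle\mu_ju\rangle
$$
solves (2). Its values lie in $\Lambda U$, since $U$ is convex and symmetric.

Call a continuous function $\psi$ *admissible* if (5) and (6) can be met with every $\mu_j$ a linear combination of $1$, $s$ and $\psi$. If also $\langle\psi C\rangle=0$, then $w$ takes values in $P$, as required. Admissibility is preserved by nonzero scaling and by the reflection $s\mapsto-s$.

We will construct a continuous path of admissible functions that ends at an even function and starts at a function $\psi$ with
$$
\psi(s)+\psi(-s)=1. \tag{7}
$$
Following this path and returning along its reflection leads from $\psi$ to $1-\psi$. The values of $\langle\psi C\rangle$ at the two ends are opposite, so this quantity vanishes somewhere on the way. It therefore suffices to construct the path, which has two parts.

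**First part: four intervals.** Let $k_*=(1-\sqrt{1-r^2})^{1/2}=0.6852\ldots$ For $k_*\le k\le r$, put
$$
e=\sqrt{\frac{(r-k)(1-k^2)}{r+k}},\qquad M=\frac{1-k^2-e^2}{2}=\frac{k(1-k^2)}{r+k},
$$
$$
\varepsilon=\frac{ke}{M},\qquad d=\frac{e}{2-r}.
$$
These quantities satisfy
$$
\varepsilon M=ke,\quad \varepsilon e=r-k,\quad 0\le d\le e<1-k<k/2,\quad e\le M. \tag{8}
$$
Here $e<1-k$ reduces to $r<1$, and $e\le M$ reduces to $(1-k^2)^2\le1-r^2$. In particular, $e=M$ at $k=k_*$.

By (8), the cuts $\tau_1=e-k$, $\tau_2=2d-e$, $\tau_3=e+k$ increase and lie in $(-1,1)$. Take
$$
\chi_1=\mathbf 1_{[-1,\tau_1]}-\mathbf 1_{[\tau_3,1]},\qquad \chi_2=\mathbf 1_{[\tau_1,\tau_2]},\qquad \chi_3=\mathbf 1_{[\tau_2,\tau_3]}.
$$
Then $\langle\chi_1\rangle=e$ and $\langle\tau\chi_1\rangle=-M$. The two middle intervals have midpoints $z_2=d-k/2$ and $z_3=d+k/2$. Their weights $m_j=\langle\chi_j\rangle$ satisfy
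$$
m_2+m_3=k,\qquad m_2z_2+m_3z_3=ke.
$$
Put $D_j=M+ez_j$, so that $0<D_2\le D_3$. In terms of $\alpha=m_2\mu_2$, the solution of (5) is
$$
\mu_1=\frac{z_3-s-k\alpha}{D_3},\qquad m_3\mu_3=\frac{M+es-D_2\alpha}{D_3}. \tag{9}
$$

We take $\alpha=\theta\psi_k$, where
$$
\psi_k(s)=\max\Big\{0,\ \min\Big(\frac{M+es}{D_2},\ \frac{z_3-s}{k}\Big)\Big\}
$$
and $\theta>0$ is fixed by $\langle\mu_2\rangle=\Lambda$. By (8), the triple $(\Lambda\varepsilon,\Lambda,\Lambda)$ solves the equations obtained by averaging (5) over $s$. By (9), the mean of $\mu_2$ determines the other two means. Hence
$$
\langle\mu_1\rangle=\Lambda\varepsilon,\qquad \langle\mu_2\rangle=\langle\mu_3\rangle=\Lambda. \tag{10}
$$

The bounds (6) rest on the identity
$$
2\Lambda(1-\varepsilon)D_3-(1-z_3)^2=2\Lambda(1+\varepsilon)D_2-(1+z_2)^2=\Delta, \tag{11}
$$
$$
\Delta=\frac{r^2-k^2}{4}+(1-r)d^2\ge0.
$$
To verify it, use (8) and $e=(2-r)d$ to obtain
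$$
2(1\mp\varepsilon)(M+ed\pm ek/2)=1-rk+r(2-r)d^2\mp r(2-k)d.
$$
Then divide by $r$, subtract $(1-k/2\mp d)^2$, and substitute $1/r=1+r^2/4$.

We claim that $\theta\le1$. With $\theta=1$, the function $\mu_1$ in (9) would equal $(z_2-s)/D_2$ on $[-1,z_2]$, zero on $[z_2,z_3]$, and $(z_3-s)/D_3$ on $[z_3,1]$. By (11), its mean would be
$$
\frac{(1+z_2)^2}{4D_2}-\frac{(1-z_3)^2}{4D_3}=\Lambda\varepsilon-\frac\Delta4\Big(\frac1{D_2}-\frac1{D_3}\Big)\le\Lambda\varepsilon.
$$
The mean of $\mu_1$ decreases strictly with $\theta$, so the claim follows from (10).

Consequently $\mu_2,\mu_3\ge0$, and (10) gives (6) for $j=2,3$. Also, $\mu_1\ge0$ on $[-1,z_3]$ and $\mu_1=(z_3-s)/D_3$ on $[z_3,1]$. Therefore
$$
\langle|\mu_1|\rangle=\Lambda\varepsilon+\frac{(1-z_3)^2}{2D_3}=\Lambda-\frac{\Delta}{2D_3}\le\Lambda.
$$

Thus every $\psi_k$ is admissible, and it depends continuously on $k$. At $k=r$ we have $e=d=0$, and $\psi_r$ is the function $1/2-s/r$ truncated to the range $[0,1]$. It satisfies (7). At $k=k_*$, the graph of $\psi_k$ is a triangle of height 1 over $[-1,z_3]$ with its apex at $z_2$, where
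$$
z_2=-0.1368\ldots,\qquad z_3=0.5483\ldots \tag{12}
$$

**Second part: three intervals.** Now let $\chi_1,\chi_2,\chi_3$ be the indicators of the intervals cut out by $-0.28$ and $0.12$. Their weights are $0.36$, $0.2$, $0.44$, and their midpoints are $-0.64$, $-0.08$, $0.56$. With $\alpha=0.2\mu_2$, equations (5) give
$$
0.432\,\mu_1=0.56-s-0.64\alpha,\qquad 0.528\,\mu_3=0.64+s-0.56\alpha.
$$
Suppose that $\alpha\ge0$ and $\int_{-1}^1\alpha=0.4\Lambda$. Then (6) holds for $j=2$. Since $\langle|\phi|\rangle=\langle\phi\rangle+\int_{-1}^1(-\phi)_+$, the other two bounds are equivalent to
$$
\begin{aligned}
J_1&:=\int_{-1}^1(s-0.56+0.64\alpha)_+\,ds\le0.56(\Lambda-1),\\
J_3&:=\int_{-1}^1(0.56\alpha-s-0.64)_+\,ds\le0.64(\Lambda-1).
\end{aligned}\tag{13}
$$
The right-hand sides exceed $0.100$ and $0.114$, respectively. We check (13) for
$$
\alpha_1=\lambda_1\psi_{k_*},\qquad \alpha_2=\lambda_2(0.56-|s|)_+,
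$$
each normalized to have the integral $0.4\Lambda<0.472$. By (12), $\lambda_1<0.472/0.774<0.61$. Also $\lambda_2<0.472/0.3136<1.51$.

Both functions satisfy $0.64\alpha\le(0.56-s)_+$, so for both $J_1=0.44^2/2=0.0968$. For the first, $0.56\alpha_1\le0.56\cdot0.61(1+s)/0.863\le0.4(1+s)$, so
$$
J_3\le\int_{-1}^1\big(0.36-0.6(1+s)\big)_+\,ds=0.108.
$$
For the second, $0.56\alpha_2\le(s+0.64)_+$, so $J_3=0.36^2/2=0.0648$.

All the conditions on $\alpha$ are convex. Hence the whole segment from $\alpha_1$ to the even function $\alpha_2$ is admissible. This completes the path and proves the upper bound. ∎

## IV. Optimal trajectories that leave the plane

We prove the two lower bounds in Theorem 1. If $0\le G\le G_0$ with $G_0>0$ constant, then
$$
\langle|\tau|G\rangle\ge\frac{\langle G\rangle^2}{2G_0},\qquad \langle(1-|\tau|)G\rangle\ge\frac{\langle G\rangle^2}{2G_0}. \tag{14}
$$
Indeed, for a given mean, each left-hand side is least when $G=G_0$ where the weight is smallest and $G=0$ elsewhere.

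**The cube.** Let $U=[-1,1]^3$, $a=r/2$ and $b=(1-a^2)/2$. The control
$$
u(\tau)=\big(1,\ \operatorname{sign}(\tau+a),\ \operatorname{sign}(\tau-a)\big)
$$
has the moments $A=(1,a,-a)$ and $B=(0,b,b)$. It makes a return of duration 1 with
$$
v_0\approx(-0.5,\,-0.0068,\,0.4170),\qquad v_f\approx(0.5,\,0.4170,\,-0.0068).
$$
The first coordinate shows that $T_U=1$.

A planar return of duration $T$ has $w=fA+gB$ with $\langle f\rangle=\langle\tau g\rangle=1$. The constraint $w\in TU$ reads $|f|\le T$ and $a|f|+b|g|\le T$. By (14),
$$
b\le\big\langle|\tau|\,(T-a|f|)\big\rangle\le\frac T2-\frac a{2T}.
$$
Thus $T-a/T\ge1-a^2$. The left-hand side increases with $T$, and equality holds at $T=1/r$ because $r^3+4r=4$. Hence $T\ge\Lambda$.

**An asymmetric box.** Let $U=[-\kappa,1]^3$, $\delta=(1+\kappa)^{-1/3}$ and $N=\delta^{-2}$. Take $u_1=1$. Take $u_2=-\kappa$ for $\tau<2\delta-1$ and $u_2=1$ otherwise, and put $u_3(\tau)=u_2(-\tau)$. Then
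$$
A=(1,1-N,1-N),\qquad B=N(1-\delta)(0,1,-1),\qquad T_U=1.
$$
A planar solution $w=fA+gB\in TU$ satisfies $f\le T$ and
$$
N(1-\delta)|g|\le G:=T+(N-1)f\le NT.
$$
Here $\langle G\rangle=T+N-1\ge N$. The second inequality in (14) gives
$$
N(1-\delta)\le\langle|\tau|G\rangle\le T+N-\frac N{2T}.
$$
Hence $1/(2\delta T)\le\delta T+1$, which forces $\delta T>1/3$. Theorem 1 is proved. ∎

## V. One-dimensional case and the bound in any dimension

For the scalar constraint $[-\kappa,1]$, the boundary of the moment set is traced by the controls with at most one switch. Computing their moments gives
$$
R=\{(a,b):\ (1+\kappa)|b|\le(1-a)(a+\kappa)\}.
$$
The gauge of $R$ is the positive root of $\kappa T^2-DT-a^2=0$, which is $H(a,b)$. For $\kappa=1$, this recovers the one-dimensional return time of [1]. The polar of $R$ is
$$
K=\{(f,g):\ \langle(f+gs)_++\kappa(-f-gs)_+\rangle\le1\},
$$
and $h_K=H$.

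Consider the auxiliary return problem with the constraint $K$ and the moments $(1,0)$ and $(0,1)$. By (3), the reciprocal of its optimal time is the minimum of $\langle H(p_1+\tau q_1,p_2+\tau q_2)\rangle$ subject to $p_1+q_2=1$. This convex function is unchanged when $(q_1,p_2)$ changes sign, as the substitution $\tau\mapsto-\tau$ shows. So we may take $q_1=p_2=0$, and the optimal time is $F=F(\kappa)$. Thus $F$ is the least number for which there are functions $f,g$ with
$$
(f(\tau),g(\tau))\in FK,\qquad \langle f\rangle=\langle\tau g\rangle=1,\qquad \langle\tau f\rangle=\langle g\rangle=0. \tag{15}
$$
For $\kappa=1$, the map $\phi\mapsto\langle f\phi\rangle+s\langle g\phi\rangle$ is the minimal projection of [7], and $F(1)=1.2204\ldots$

**Proof of Theorem 2(a).** Let $T_U=1$, with optimal control $u(s)$. Since $-U\subset\kappa U$, every point $(f,g)\in K$ gives
$$
fA+gB=\langle(f+gs)u(s)\rangle\in U\cap P.
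$$
With the functions from (15), $w(\tau)=f(\tau)A+g(\tau)B$ therefore solves (2) and takes values in $F\cdot(U\cap P)$. ∎

**Proof of Theorem 2(b).** It suffices to treat large $n$. The boundary of $R$ consists of two parabolic arcs. Placing $n$ vertices $(A_i,B_i)$ on them, including the two corners, with equally spaced abscissas on each arc gives a polygon that contains $(1-\gamma)R$, where $\gamma=O_\kappa(n^{-2})$.

Take $U=[-\kappa,1]^n$, $A=(A_i)$ and $B=(B_i)$. These vectors are independent. Each coordinate can be controlled separately, so $T_U\le1$. If $fA+gB\in TU$, then $fA_i+gB_i\le T$ for all $i$, and so $(1-\gamma)(f,g)\in TK$. By the minimality of $F$ in (15), every planar return has $T\ge(1-\gamma)F$. ∎

**Proof of Theorem 2(c).** Let $I(\rho)$ be the integral in (4) with $p=-\rho$ and $q=1+\rho$. It is convex on $\mathbb R$. For $\rho>0$, its integrand satisfies
$$
\kappa H-\rho^2/H=(\kappa+1)(1+\rho)\tau-(\kappa-1)\rho.
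$$
Taking $H$ as the variable of integration gives
$$
I(\rho)=\frac{\kappa(H_1^2-H_0^2)/2+\rho^2\ln(H_1/H_0)}{(\kappa+1)(1+\rho)},
$$
where $H_0=\rho/\kappa$ and $H_1=H(-\rho,1+\rho)$.

Put $\rho=\xi\sqrt{\kappa/\ln\kappa}$ with $\xi>0$ fixed. As $\kappa\to\infty$, we have $H_1\to1$, $H_0\to0$ and $\ln(1/H_0)\sim\frac12\ln\kappa$. Hence
$$
\sqrt{\kappa/\ln\kappa}\;I(\rho)\to\tfrac12(\xi+1/\xi).
$$
The limit has a strict minimum, equal to 1, at $\xi=1$. By convexity the minima converge as well. ∎

## VI. Dependence on the dimension

We prove Theorem 2(d). The idea is that a loss close to $F(1)$ forces the span of the $n$ coordinates of the control to approximate more than $n$ different step functions.

Let $\kappa=1$ and $F=F(1)$, so that $H(a,b)=|b|+\sqrt{a^2+b^2}$. The integral in (4) equals 1 at $p=0$ and at $p=1$, and is less than 1 at $p=1/2$. So a minimizer has $p,q>0$. The functions (15) satisfy $\langle pf+q\tau g\rangle=1=F\langle H(p,q\tau)\rangle$, and hence maximize $pf+q\tau g$ over $FK$ almost everywhere. We may therefore take
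$$
(f,g)=F\Big(\frac p\rho,\ \operatorname{sign}\tau+\frac{q\tau}\rho\Big),\qquad \rho=\sqrt{p^2+q^2\tau^2}.
$$

For $\tau\ne0$, put $\phi_\tau(s)=f(\tau)+g(\tau)s$. Then $\langle|\phi_\tau|\rangle=F$ and $|\phi_\tau(s)|\ge|s-z(\tau)|$, where
$$
z(\tau)=-\frac{p\operatorname{sign}\tau}{\rho+q|\tau|}
$$
is the zero of $\phi_\tau$. For $1/2\le|\tau|\le1$, both $|z'|$ and $1-|z|$ are bounded below by a positive absolute constant.

Now let $U=-U\subset\mathbb R^n$, let $T_U=1$ with optimal control $u(s)$, and let $T=T_{U\cap P}\in[1,F]$. Let $y(\tau)$ be the affine function that attains the minimum (3) for $U\cap P$. Put $h(\tau)=h_{U\cap P}(y(\tau))$, so that $\langle h\rangle=1/T$. The function
$$
\delta(\tau)=Fh(\tau)-y(\tau)\cdot(f(\tau)A+g(\tau)B)
$$
is nonnegative and has the mean $\eta=F/T-1$.

On at least one of the intervals $[-1,-1/2]$ and $[1/2,1]$, we have $h\ge1/(2T)$ throughout. Otherwise choose a point of each where this fails. Every $y(\tau)$ is a combination of the values at these two points, with coefficients whose moduli sum to at most 2. Then $h<1/T$ everywhere, a contradiction. Call the interval found $J$.

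For $\tau\in J$, use the Hahn–Banach theorem to extend $y(\tau)/h(\tau)$ from $P$ to a linear functional on $\mathbb R^n$ of modulus at most 1 on $U$. Let $\sigma_\tau(s)$ be its value at $u(s)$. Since $|\sigma_\tau|\le1$,
$$
\delta(\tau)=h(\tau)\,\big\langle|\phi_\tau|\,|\operatorname{sign}\phi_\tau-\sigma_\tau|\big\rangle. \tag{16}
$$

The subset of $J$ where $\delta\le8\eta$ has measure at least $1/4$. It therefore contains points $\tau_1,\dots,\tau_{n+1}$ at mutual distances at least $1/(9n)$. Number them so that $z_i=z(\tau_i)$ increases. With $\ell=c_0/n$ and a small absolute constant $c_0$, we can choose intervals
$$
I_0<z_1<I_1<\dots<z_{n+1}<I_{n+1}
$$
in $[-1,1]$, each of length $\ell$ and at distance at least $\ell$ from every $z_i$.

Let $S_{ij}$ be the mean of $(\operatorname{sign}\tau_i)\sigma_{\tau_i}$ over $I_j$. By (16),
$$
\sum_{j=0}^{n+1}\big|S_{ij}-\operatorname{sign}(j-i+\tfrac12)\big|\le32T\eta/\ell^2.
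$$
So the square matrix with entries $(S_{ij}-S_{i,j-1})/2$, $1\le i,j\le n+1$, differs from the identity by a matrix whose absolute row sums are at most $32T\eta/\ell^2$. But it is singular, because the $n+1$ functions $\sigma_{\tau_i}$ lie in the span of the $n$ coordinates of $u$. Hence $F-T=T\eta\ge\ell^2/32$. ∎

## VII. Constraints with no loss

We prove Theorem 3. If $U$ is an ellipsoid centered at the origin, orthogonal projection in the corresponding inner product maps $U$ onto $U\cap P$. So $L(U)=1$.

For the converse we use Kakutani's theorem [10]: a real normed space of dimension at least three, in which every plane is the range of a linear projection of norm one, is an inner product space.

**Construction of projections.** Suppose that $L(U)=1$. Put $h=h_U$, and choose $m,m'>0$ with $m|y|\le h(y)\le m'|y|$. By Fubini's theorem, for almost every plane $Q$ the function $h$ is differentiable in $\mathbb R^n$ at almost every point of the unit circle of $Q$. Fix such a $Q$.

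Any arc of this circle shorter than $\pi$ is the set of directions of some $p+\tau q$, $|\tau|\le1$. The control $\nabla h(p+\tau q)$ is the unique maximizer of $p\cdot\langle u\rangle+q\cdot\langle\tau u\rangle$. Hence its moments have $T_U=1$, and no other control in $U$ has the same moments. As $L(U)=1$, this control is planar. Thus $\nabla h$ lies in one plane almost everywhere on the arc.

If it lies almost everywhere on a line with unit direction $a$, the identity $y\cdot\nabla h(y)=h(y)$ gives $|a\cdot y|\ge m/m'$ on the arc. The arc then has length at most $\beta=2\arccos(m/m')<\pi$. So each arc of length strictly between $\beta$ and $\pi$ determines its plane uniquely, and arcs that overlap by more than $\beta$ determine the same plane. Going around the circle, we obtain a single plane $P_Q$, and
$$
h_{U\cap P_Q}=h\quad\text{on }Q. \tag{17}
$$
Passing to limits, we obtain a plane $P_Q$ with property (17) for every $Q$.

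By (17), no nonzero vector of $Q$ is orthogonal to $P_Q$. The projection $\Pi$ onto $Q$ along $P_Q^\perp$ is therefore defined, and
$$
h(\Pi y)=h_{U\cap P_Q}(\Pi y)=h_{U\cap P_Q}(y)\le h(y). \tag{18}
$$

**Symmetry.** Let $h$ be differentiable at $y$ and $-y$. By (17), both gradients lie in $P_Q$ whenever $y\in Q$. If they were independent, we could choose $Q$ to contain $y$ and a nonzero vector orthogonal to both, contradicting (17). So they are parallel, and taking the scalar product with $y$ gives
$$
\frac{\nabla h(-y)}{h(-y)}=-\frac{\nabla h(y)}{h(y)}.
$$
The locally Lipschitz function $\ln h(y)-\ln h(-y)$ thus has zero gradient almost everywhere on $\mathbb R^n\setminus\{0\}$. It is constant and odd, hence zero. So $h$ is a norm. By (18) and Kakutani's theorem, $U$ is an ellipsoid centered at the origin.

**Distinct end positions.** For any other $U$, choose $P$ and $v_0,v_f\in P$ with $T_U=1<T_*:=T_{U\cap P}$. Let $p,q\in P$ attain the minimum (3) for $U\cap P$, and take $V\in P$ orthogonal to $q$. Consider the transfer from the state $(0,v_0+V)$ to the state $(V,v_f+V)$. Adding $Vt$ to the optimal return performs it in time 1.

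A planar transfer of duration $T$ satisfies
$$
T\langle u\rangle=A,\qquad T\langle\tau u\rangle=B+2V(T-1)/T.
$$
Since $q\cdot V=0$, we get $1=T\langle(p+\tau q)\cdot u\rangle\le T/T_*$, so $T\ge T_*$. The condition on the final position now gives
$$
|V|(T_*-1)\le|V|(T-1)\le|v_0|T+m'T^2/2.
$$
Hence $T\to\infty$ as $|V|\to\infty$. ∎

## Conclusions

In dimension at least three, the reduction of the return problem to the plane of the velocities is exact only for centered ellipsoids. For example, it fails for some velocities as soon as a nonzero uniform field, weaker than the thrust, displaces the ball.

For symmetric constraints in three dimensions, the reduction costs less than 17.97% of the optimal time, and three independent actuators realize the worst case. The coincidence of the end positions is essential, since otherwise the loss is unbounded for every constraint other than a centered ellipsoid.

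Two exact values are not determined here: the worst symmetric loss in a fixed dimension $n\ge4$, and the worst loss in a fixed dimension $n\ge3$ for a given asymmetry $\kappa>1$.

## References

[1] A. Koshelev, *Time Optimal Return of a Dynamic Object*, arXiv:0811.3016, 2008.

[2] L. D. Akulenko and A. P. Koshelev, *Time-optimal steering of a point mass to a specified position with the required velocity*, Journal of Applied Mathematics and Mechanics, Vol. 71, No. 2, pp. 200–207, 2007.

[3] D. Feng and B. H. Krogh, *Acceleration-constrained time-optimal control in n dimensions*, IEEE Transactions on Automatic Control, Vol. 31, No. 10, pp. 955–958, 1986.

[4] S. D. Johnson, *Computing Minimum Time Paths with Bounded Acceleration*, arXiv:1310.5905, 2013.

[5] A. J. LaValle, B. Sakcak, and S. M. LaValle, *Bang-Bang Boosting of RRTs*, arXiv:2210.01744, 2022.

[6] F. Bohnenblust, *Convex regions and projections in Minkowski spaces*, Annals of Mathematics, Vol. 39, pp. 301–308, 1938.

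[7] C. Franchetti and E. W. Cheney, *Minimal projections in $L_1$-spaces*, Duke Mathematical Journal, Vol. 43, pp. 501–510, 1976.

[8] B. L. Chalmers and F. T. Metcalf, *A simple formula showing $L^1$ is a maximal overspace for two-dimensional real spaces*, Annales Polonici Mathematici, Vol. 56, No. 3, 1992.

[9] N. N. Krasovskii, *Theory of Control of Motion*, Nauka, Moscow, 1968 (in Russian).

[10] S. Kakutani, *Some characterizations of Euclidean space*, Japanese Journal of Mathematics, Vol. 16, pp. 93–97, 1939.
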